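# Strongly Pseudomonotone Ky Fan Inequalities of Lipschitz Type in Arbitrary Banach Spaces: Linear Convergence and a Superpolynomial Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Ky Fan inequality on a closed convex set. Suppose that its bifunction $f$ is $\gamma$-strongly pseudomonotone, Lipschitz-type continuous with constants at most $\kappa\gamma$, and convex and lower semicontinuous in the second argument. We prove that the problem has a unique solution in every real Banach space. The projection method, combined with simplicial decomposition, converges to it linearly at a rate that depends only on $\kappa$. The proof uses compactness and gives no explicit value for this rate. We also prove that the dependence on $\kappa$ cannot be polynomial. In suitable finite-dimensional normed spaces, every algorithm that accesses $f$ through the functions $f(x,\cdot)$ needs $2^{\Omega(\kappa^{1/14})}$ of them to reach constant accuracy, even if $f$ is strongly monotone.

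*2020 Mathematics Subject Classification:* 65K15, 90C33, 90C60, 46B08.

*Keywords and phrases:* Ky Fan inequalities, projection method, pseudomonotonicity, Banach space, oracle complexity.

## 1. Introduction

Let $X$ be a real Banach space, let $C\subset X$ be nonempty, closed and convex, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The associated Ky Fan inequality is the problem

$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge 0 \text{ for every } y\in C. \tag{1.1}$$

We write $Sol(f,C)$ for its solution set. Variational inequalities correspond to $f(x,y)=\langle F(x),y-x\rangle$ with $F:C\to X^*$.

The basic scheme for (1.1) is the projection method

$$x^{k+1}\in\operatorname{argmin}\Big\{\lambda f(x^k,y)+\tfrac12\|y-x^k\|^2: y\in C\Big\}. \tag{1.2}$$

Mastroeni [11] analyzed it for strongly monotone bifunctions under the Lipschitz-type condition

$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2. \tag{1.3}$$

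In Hilbert spaces, Khanh and Vuong [9] obtained linear convergence for strongly pseudomonotone Lipschitz variational inequalities. Anh and Tuan [1] obtained it for $\gamma$-strongly pseudomonotone bifunctions satisfying (1.3) with $c_2<\gamma$. See also [12] for existence and [13] for the extragradient method.

The hypotheses of [1] do not mention an inner product, and neither does the iteration (1.2). Nevertheless, the convergence theorems outside Hilbert spaces that we know need additional geometry. Uniform convexity and smoothness are assumed in [6]. The cost bound for restarted mirror-prox [15] is proportional to the range of a strongly convex function on the unit ball, and this range has no bound valid for all norms.

For variational inequalities there is a way around the difficulty. Borchard and Wachsmuth [2] showed that a space carrying a strongly monotone Lipschitz operator is isomorphic to a Hilbert space, with distortion controlled by the condition number. Bifunctions give no such control. As in [1, Example 3.1], subtract a squared norm:

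$$f(x,y)=\varphi(y)-\varphi(x)-\|x-y\|_p^2\quad\text{on }\ell_p^n,\quad 2\le p<\infty .$$

If $\varphi$ is a large multiple of $\|\cdot\|_2^2$, then $f(x,\cdot)$ is convex, and $\gamma=2$, $c_1=c_2=1$ for all $n$ and $p$. This leads to the following question.

*Do strong pseudomonotonicity and Lipschitz-type continuity give solvability and a linear rate by themselves, with no help from the norm? If so, is the cost comparable to that of a variational inequality?*

Let $c_1,c_2\le\kappa\gamma$, and let each $f(x,\cdot)$ be convex and lower semicontinuous. The first answer is yes and the second is no.

- In every Banach space, (1.1) has a unique solution. A modification of (1.2) halves its error bound with at most $N(\kappa)$ convex programs (Theorem 2.4). We assume no reflexivity, compactness, bound on subgradients, or continuity in the first argument.
- In suitable normed spaces, every method that accesses $f$ through the functions $f(x,\cdot)$ needs $2^{\Omega(\kappa^{1/14})}$ of them (Theorem 3.1). For finite-dimensional strongly monotone Lipschitz variational inequalities, $O(\kappa^2)$ suffice in every norm (Remark 2.8).

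We prove that $N(\kappa)$ is finite and superpolynomial. Its exact growth remains open.

Several ingredients come from earlier work. The algorithm uses simplicial decomposition [10] with an extragradient inner solver [13]. The limit construction in Proposition 2.7, and its averaging over shifts, follow Brunel and Sucheston [3]. The lower bound uses a variant of James's tree norm [7], a Young-type area estimate [17], heavy paths [14], a formula modeled on the Fitzpatrick function [5], and the hidden-chain technique for randomized algorithms, as in [16].

Section 2 contains the algorithm and its convergence proof. Section 3 constructs the hard examples.

## 2. Modified Projection Method in a Banach Space

**Definition 2.1.** Let $\gamma>0$, $\kappa\ge1$ and $c=\kappa\gamma$. A bifunction $f$ on a convex set is *of class* $(\gamma,\kappa)$ if, for all $x,y,z$ in the set,

(i) $f(x,x)=0$, and $f(x,\cdot)$ is convex and lower semicontinuous;

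(ii) $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$;

(iii) $f(x,z)\le f(x,y)+f(y,z)+c\|x-y\|^2+c\|y-z\|^2$.

Throughout this section, $f$ is of class $(\gamma,\kappa)$ on $C$. We begin with some facts that are proved by standard arguments.

**Lemma 2.2.** *Let $P\subset C$ be nonempty and convex.*

(a) *If $z\in P$ and $f(y,z)\le0$ for all $y\in P$, then $z\in Sol(f,P)$.*

(b) *$Sol(f,P)$ has at most one point, and exactly one if $P$ is a polytope. This point $z(P)$ satisfies*

$$f(y,z(P))\le-\gamma\|y-z(P)\|^2\qquad(y\in P). \tag{2.1}$$

(c) *Let $P$ be closed and finite-dimensional, and suppose that $z(P)$ exists. Let $|\cdot|$ be a Euclidean norm on $\operatorname{span}(P-P)$ with $\|v\|^2\le|v|^2\le d\|v\|^2$. From any $u\in P$, $2T$ convex programs produce $\bar y\in P$ with*

$$\|\bar y-z(P)\|^2\le\frac{\kappa d}{T}\,\|u-z(P)\|^2 .$$

**Proof.** (a) For $y\in P$ and $0<t\le1$, put $y_t=z+t(y-z)$. Then

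$$0=f(z,z)\le f(z,y_t)+f(y_t,z)+2ct^2\|y-z\|^2\le tf(z,y)+2ct^2\|y-z\|^2 .$$

Divide by $t$ and let $t\to0$.

(b) Condition (ii) gives (2.1) and uniqueness. If $P$ is a polytope, the sets $M(y)=\{x\in P:f(y,x)\le0\}$ are compact. If $x\in\operatorname{conv}\{y_1,\dots,y_r\}$, then $f(x,y_i)\ge0$ for some $i$, so $x\in M(y_i)$. By the KKM lemma [4], the sets $M(y)$ have a common point, and (a) applies.

(c) Let $\lambda=1/(2c)$ and $z=z(P)$. Given $x\in P$, let $y$ minimize $\lambda f(x,\cdot)+\frac12|\cdot-x|^2$ on $P$, and let $x^+$ minimize $\lambda f(y,\cdot)+\frac12|\cdot-x|^2$ on $P$. In the inner product of $|\cdot|$, optimality gives

$$\lambda[f(x,x^+)-f(x,y)]\ge\langle x-y,x^+-y\rangle,\qquad \lambda[f(y,z)-f(y,x^+)]\ge\langle x-x^+,z-x^+\rangle .$$

Adding these and using (iii) and (2.1), we get

$$|x^+-z|^2\le|x-z|^2-\kappa^{-1}\|y-z\|^2 .$$

Iterate $T$ times from $u$, sum the inequalities, and let $\bar y$ be the average of the points $y$. ∎

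In a nonreflexive space the minimum in (1.2) need not be attained. For $\tau>0$, let $\Pi_\tau(x)$ be the set of points that minimize

$$f(x,\cdot)+4c\|\cdot-x\|^2$$

on $C$ up to an additive error $c\tau^2$. This set is nonempty, because $f(x,\cdot)$ has a continuous affine minorant.

**Algorithm 2.3.** Choose $x^0\in C$, $R>0$ and $\varepsilon\ge0$.

*Step 0.* Find $u^0\in\Pi_R(x^0)$. Set $\tau_0=\max\{R,\|u^0-x^0\|/3\}$ and $m=0$.

*Step 1.* If $41\kappa\tau_m\le\varepsilon$, return $u^m$. Otherwise set $\tau_{m+1}=\tau_m/2$ and $P=\{u^m\}$.

*Step 2.* Using Lemma 2.2(c) from the point $u^m$, find $x\in P$ with $\|x-z(P)\|\le\tau_{m+1}/2$.

*Step 3.* Find $y\in\Pi_{\tau_{m+1}}(x)$. If $\|y-x\|\le3\tau_{m+1}$, set $u^{m+1}=y$, increase $m$ by one and go to Step 1. Otherwise replace $P$ by $\operatorname{conv}(P\cup\{y\})$ and go to Step 2.

**Theorem 2.4.** *For every $\kappa\ge1$ there is a finite number $N(\kappa)$ with the following property. Let $X$ be any real Banach space, let $C\subset X$ be nonempty, closed and convex, and let $f$ be of class $(\gamma,\kappa)$ on $C$. Then $Sol(f,C)$ consists of one point $x^*$. Algorithm 2.3 passes from $u^m$ to $u^{m+1}$ with at most $N(\kappa)$ convex programs, and*

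$$\|u^m-x^*\|\le41\kappa\,2^{-m}\tau_0,\qquad \tau_0\le\max\{R,\|x^0-x^*\|\}.$$

*In particular, if $\|x^0-x^*\|\le R$ and $0<\varepsilon\le R$, it returns a point within $\varepsilon$ of $x^*$ after at most $1+N(\kappa)\lceil\log_2(41\kappa R/\varepsilon)\rceil$ convex programs.*

The proof needs three preparatory results. The first shows that the length of a projection step measures the error in any norm.

**Lemma 2.5.** *Let $y\in\Pi_\tau(x)$, $s=\|y-x\|$ and $z\in C$.*

(a) *If $f(y,z)\le0$, then $s^2\le6\|z-x\|^2+\tau^2$.*

(b) *If $s\le3\tau$, then $f(y,z)\ge-c(46\tau^2+9\|z-y\|^2)$.*

(c) *If $s\le3\tau$ and $f(y,z)\le-\gamma\|z-y\|^2$, then $\|z-y\|\le41\kappa\tau$.*

**Proof.** By (iii) and the choice of $y$,

$$f(y,z)\ge f(x,z)-f(x,y)-cs^2-c\|z-y\|^2\ge c\big(3s^2-4\|z-x\|^2-\|z-y\|^2-\tau^2\big).$$

For (a), insert $\|z-y\|^2\le2s^2+2\|z-x\|^2$. For (b), insert $\|z-x\|^2\le2s^2+2\|z-y\|^2$. For (c), apply (b) at the point $y+(z-y)/(18\kappa)$ and use convexity. This gives $\|z-y\|^2\le36\cdot46\,\kappa^2\tau^2$. ∎

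The second result concerns functions of one variable. Let $\mathcal G$ be the group of increasing piecewise affine bijections of $[0,1]$ with finitely many pieces. For $g\in\mathcal G$ and a Lipschitz function $\Psi$ on $[0,1]$, put

$$d(g)=\max_t|g(t)-t|,\qquad W_\Psi(g)=\int_0^1\big((g^{-1})'-1\big)\Psi'\,dt .$$

**Lemma 2.6.** *There are absolute constants $K,T_0$ with the following property. Let $T\ge T_0$ be an integer, let $\alpha>0$, and let $\Psi$ be $\Lambda$-Lipschitz. Suppose that*

$$\min\{W_\Psi(g),W_\Psi(g^{-1})\}\le-\alpha/T^2\quad\text{whenever } d(g)\ge1/T .$$

*Then $\alpha T\le K\Lambda\log T$.*

**Proof.** Replace $\Psi$ by $T\Psi(\cdot/T)$ and work on $[0,T]$. With $\beta=\alpha/T$, the hypothesis becomes

$$\min\{W(g),W(g^{-1})\}\le-\beta\quad\text{whenever } d(g)\ge1. \tag{2.2}$$

For $x<y<y'<z$, let $g[x,y,y',z]$ be the identity outside $[x,z]$, send $y$ to $y'$, and be affine on $[x,y]$ and on $[y,z]$. Put $\psi_i=\Psi(i)-\Psi(i-1)$ and $\Delta_i=\psi_{i+1}-\psi_i$.

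*The sequence $\psi$ is unimodal.* Otherwise $\psi_{i-1}>\psi_i=\dots=\psi_j<\psi_{j+1}$ for some $i\le j$. Let $y=i-1$ and $y'=j$. Take the line through the midpoint of the chord of $\Psi$ over $[y,y']$, with slope slightly larger than $\psi_i$. Subtracting it from $\Psi$ does not change $W$. The difference $\tilde\Psi$ has signs $-,+,-,+$ at $y-1,y,y',y'+1$, so it has zeros $x<y$ and $z>y'$. For $g=g[x,y,y',z]$,

$$W(g)=\Big(\frac{y-x}{y'-x}-\frac{z-y}{z-y'}\Big)\tilde\Psi(y')>0,\qquad W(g^{-1})=\Big(\frac{y'-x}{y-x}-\frac{z-y'}{z-y}\Big)\tilde\Psi(y)>0 .$$

This contradicts (2.2). Hence $\psi$ is unimodal, and $\sum|\Delta_i|\le4\Lambda$.

*A packing estimate.* For $2\le i\le T-1$, let $g_i=g[i-2,i-1,i,i+1]$. Then

$$p_i:=W(g_i)=\Delta_i+\tfrac12\Delta_{i-1},\qquad q_i:=W(g_i^{-1})=-\Delta_{i-1}-\tfrac12\Delta_i .$$

Put $\sigma_i=p_i+q_i=\frac12(\Delta_i-\Delta_{i-1})$. The possibly empty interval $J_i=(-q_i,p_i+\beta)$ has length $(\sigma_i+\beta)_+$. If $|i-j|\ge3$, then (2.2) for $g_ig_j^{-1}$ gives $\min\{p_i+q_j,q_i+p_j\}\le-\beta$, so $J_i\cap J_j=\emptyset$. Thus no point lies in more than three of the intervals.

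Let $t=\Lambda/T+\beta$ and $m_i=t+|\Delta_{i-1}|+|\Delta_i|$. Then $t\le m_i\le5tT$ and $\sum m_i\le9tT$. Since $J_i\subset[-m_i,2m_i]$, we have $\sum_{m_i\le s}(\sigma_i+\beta)_+\le9s$ for all $s>0$. Grouping the $m_i$ dyadically gives

$$\sum_i\frac{(\sigma_i+\beta)_+}{m_i}=O(\log T). \tag{2.3}$$

*Telescoping.* The function $U(x)=x/(t+|x|)$ satisfies $|U|\le1$, $U'(x)=t/(t+|x|)^2$, and

$$|U(x)-U(x')|\le\frac{2|x-x'|}{t+\max\{|x|,|x'|\}} .$$

Therefore $U(\Delta_i)-U(\Delta_{i-1})=w_i\sigma_i$ for some $w_i\in[2t/m_i^2,\,8/m_i]$. By (2.3),

$$\beta\sum w_i\le\sum w_i(\sigma_i+\beta)_+-\sum w_i\sigma_i\le O(\log T)+2 .$$

For $T\ge4$, Jensen's inequality gives $\sum w_i\ge2t(T-2)^3/(9tT)^2\ge T/(324t)$. Hence $\beta T\le K'(\Lambda/T+\beta)\log T$ with an absolute constant $K'$. The claim follows as soon as $K'\log T\le T/2$. ∎

The third result replaces weak compactness. It bounds the length of a separated sequence of solutions on increasing sets.

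**Proposition 2.7.** *For all $\kappa\ge1$ and $B,\theta>0$ there is an integer $n_0$ with the following property. Let $z_1,\dots,z_n$ lie in the unit ball of a normed space, with $\|z_i-z_j\|\ge\theta$ for $i\ne j$. Let $f$ be of class $(1,\kappa)$ on their convex hull, with $f\ge-B$ there. Suppose that $f(z_j,p)\ge0$ for all $j$ and all $p\in\operatorname{conv}\{z_1,\dots,z_j\}$. Then $n\le n_0$.*

**Proof.** Suppose that such data $f_n,z_1^n,\dots,z_n^n$ exist for every $n$.

*Part 1: an order-invariant limit.* Let $E$ be the space of finitely supported real functions on $\mathbb R$, with the $\ell_1$-norm $|\cdot|_1$ and unit vectors $e_t$. Let $\mathcal P\subset E$ be the set of probability vectors. An increasing bijection $g$ of $\mathbb R$ acts linearly on $E$ by $ge_t=e_{g(t)}$.

Fix a free ultrafilter on $\mathbb N$, and let "lim" denote the limit along it. For $a,b\in\mathcal P$ supported in $\{t_1<\dots<t_r\}$, define

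$$\Phi(a,b)=\lim_{i_1}\cdots\lim_{i_r}\lim_n f_n\Big(\sum_j a(t_j)z^n_{i_j},\ \sum_j b(t_j)z^n_{i_j}\Big)\in[-B,+\infty].$$

For $u\in E$, define $\|u\|$ by the same iterated limit of $\|\sum_j u(t_j)z^n_{i_j}\|$. Only indices $i_1<\dots<i_r\le n$ matter, and adding points of weight zero changes nothing. So $\|\cdot\|$ is a seminorm bounded by $|\cdot|_1$, and both $\Phi$ and $\|\cdot\|$ are invariant under increasing bijections. Moreover $\Phi(a,a)=0$, $\Phi(a,\cdot)$ is convex, and

$$\Phi(a,b')\le\Phi(a,b)+\Phi(b,b')+\kappa\|a-b\|^2+\kappa\|b-b'\|^2, \tag{2.4}$$

$$\min\Big\{\Phi\big(a,\tfrac{a+b}2\big),\ \Phi\big(b,\tfrac{a+b}2\big)\Big\}\le-\tfrac14\|a-b\|^2. \tag{2.5}$$

Inequality (2.5) already holds for $f_n$. Indeed, at the midpoint $m$ of $x$ and $y$, one of $f_n(m,x)$ and $f_n(m,y)$ is nonnegative, and (ii) applies.

*Part 2: the seminorm controls partial sums.* Put $\delta=\theta/\sqrt{8\kappa}$. We claim that

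$$\|u\|\ge\delta\,\Big|\sum_{t<t_0}u(t)\Big|\qquad\text{for all } t_0\in\mathbb R \text{ and all } u\in E \text{ with } \sum_t u(t)=0. \tag{2.6}$$

Let $t<t'$ lie to the right of the support of $a\in\mathcal P$. Then $\|a-e_t\|=\|a-e_{t'}\|$ and $\|e_t-e_{t'}\|\ge\theta$. With the last hypothesis of the proposition and (ii), this gives $\Phi(a,e_t)\le-\|a-e_t\|^2\le-\theta^2/4$.

Let $b_1,b_2,b_3$ be uniform on the first three consecutive blocks of $r$ positive integers. By convexity and invariance, the three values $\Phi(b_i,b_j)$ with $i<j$ equal one number in $[-B,-\theta^2/4]$. So (2.4) gives $\|b_1-b_2\|\ge\delta$.

Now write $u=u'+u''$, where $u'$ is the part to the left of $t_0$, and let $s$ be the sum of $u'$. By invariance we may move $u$ onto consecutive integers starting at $1$. Shifting $u'$ by $j$ and $u''$ by $r+j$ preserves $\|u\|$. The average of these shifted vectors over $j=1,\dots,r$ is $s(b_1-b_2)+O(1/r)$ in $\ell_1$. Letting $r\to\infty$ proves (2.6).

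*Part 3: linearization.* Fix $a\in\mathcal P$ and put

$$v(\rho)=\inf\{\Phi(a,b):b\in\mathcal P,\ |b-a|_1\le\rho\}\in[-B,0].$$

For $\rho>0$, separate the epigraph of $\Phi(a,\cdot)$ from the open convex set $\{(b,t)\in E\times\mathbb R:|b-a|_1<\rho,\ t<v(\rho)\}$. The separating hyperplane is not vertical, because $\Phi(a,a)=0$. We obtain a bounded linear functional $\phi$ on $(E,|\cdot|_1)$, of some norm $\Lambda$, such that

$$\Phi(a,b)\ge v(\rho)+\rho\Lambda+\phi(b-a)\qquad(b\in\mathcal P). \tag{2.7}$$

Taking the infimum over $|b-a|_1\le\rho/2$ yields

$$\rho\Lambda\le2\big(v(\rho/2)-v(\rho)\big). \tag{2.8}$$

We claim that every increasing bijection $g$ of $\mathbb R$ satisfies

$$\min\{\phi(ga-a),\phi(g^{-1}a-a)\}\le-\tfrac14\big(\|ga-a\|-2\rho\big)_+^2+4\kappa^2\rho^2. \tag{2.9}$$

Given $\eta>0$, choose $a'\in\mathcal P$ with $|a'-a|_1\le\rho$ and $\Phi(a,a')\le v(\rho)+\eta$. By (2.7),

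$$0\le\rho\Lambda+\phi(a'-a)\le\eta. \tag{2.10}$$

Hence (2.7) and (2.4) give, for all $b\in\mathcal P$,

$$\phi(b-a')\le\Phi(a,b)-\Phi(a,a')+\eta\le\Phi(a',b)+\kappa\rho^2+\kappa\|b-a'\|^2+\eta. \tag{2.11}$$

Let $D=\|ga'-a'\|=\|g^{-1}a'-a'\|$. By (2.5) and invariance, some $\bar g\in\{g,g^{-1}\}$ has $\Phi(a',\frac12(a'+\bar ga'))\le-D^2/4$. Take $b=a'+(\bar ga'-a')/(4\kappa)$. Convexity gives $\Phi(a',b)\le-D^2/(8\kappa)$, so (2.11) implies

$$\phi(\bar ga'-a')\le-D^2/4+4\kappa^2\rho^2+4\kappa\eta .$$

By (2.10),

$$\phi(\bar ga-a)=\phi(\bar ga'-a')-\phi(\bar g(a'-a))+\phi(a'-a)\le\phi(\bar ga'-a')+\eta .$$

Since $D\ge\|ga-a\|-2\rho$ and $\eta$ is arbitrary, (2.9) follows.

*Part 4: choice of $a$.* Let $\nu_q$ be uniform on $\{0,1/q,\dots,(q-1)/q\}$. Let $F_k$ consist of the integers whose prime factors are the first $k$ primes, each with an exponent in $(k,2k]$. Every fixed positive integer divides all members of $F_k$ when $k$ is large. Also $|rF_k\triangle F_k|/|F_k|\to0$ for every positive rational $r$. Put

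$$a_k=\frac1{|F_k|}\sum_{q\in F_k}\nu_q .$$

Let $g\in\mathcal G$ have rational breakpoints with rational images, and extend it by the identity to $\mathbb R$. Suppose that $g$ has slope $r$ on a piece $[s,s')$. For large $k$ and $q\in F_k$, it maps the restriction of $\nu_q$ to this piece onto the restriction of $r^{-1}\nu_{q/r}$ to $[g(s),g(s'))$. Consequently, with right derivatives and pointwise multiplication,

$$|ga_k-(g^{-1})'a_k|_1\to0. \tag{2.12}$$

The mass of $a_k$ on $[0,t)$ tends to $t$, so (2.6) gives $\lim_k\|ga_k-a_k\|\ge\delta\,d(g)$.

For $j\ge1$, apply Part 3 with $a=a_k$ and $\rho=\rho_j:=2^{-j}\delta/(16\kappa)$. This gives functionals $\phi_{k,j}$ of norm $\Lambda_{k,j}$. By (2.8), $\sum_j\rho_j\Lambda_{k,j}\le2B$. Put

$$\Lambda_j=\lim_k\Lambda_{k,j},\qquad \Psi_j(t)=\lim_k\phi_{k,j}(1_{[0,t)}a_k).$$

Then $\Psi_j$ is $\Lambda_j$-Lipschitz, and

$$\sum_j\rho_j\Lambda_j\le2B. \tag{2.13}$$

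By (2.12), inequality (2.9) becomes in the limit

$$\min\{W_{\Psi_j}(g),W_{\Psi_j}(g^{-1})\}\le-\tfrac14\big(\delta\,d(g)-2\rho_j\big)_+^2+4\kappa^2\rho_j^2 .$$

Both sides are continuous in the breakpoints of $g$ and their images, so this holds for all $g\in\mathcal G$. When $d(g)\ge2^{-j}$, the right side is at most $-\delta^24^{-j}/8$.

Apply Lemma 2.6 with $T=2^j$ and $\alpha=\delta^2/8$. For all large $j$ it gives

$$\rho_j\Lambda_j\ge\frac{\delta^3}{128K\kappa\log2}\cdot\frac1j .$$

The harmonic series diverges, which contradicts (2.13). ∎

**Proof of Theorem 2.4.** Every $u^m$ comes from a projection step with tolerance at most $\tau_m$ and length at most $3\tau_m$. So parts (b) and (c) of Lemma 2.5 apply to it with $\tau_m$.

Fix $m$, and write $u=u^m$, $\tau=\tau_{m+1}$ and $r=41\kappa\tau_m=82\kappa\tau$. Let $P_1\subset P_2\subset\cdots$ be the polytopes of this stage. Let $x_i,y_i$ be the corresponding points of Steps 2 and 3, and put $z_i=z(P_i)$. Since $u\in P_i$, inequality (2.1) and Lemma 2.5(c) give $\|z_i-u\|\le r$.

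If $i<j$, then $\|y_i-x_i\|>3\tau$ and $y_i\in P_j$, so $f(y_i,z_j)\le0$. Lemma 2.5(a) gives $\|z_j-x_i\|>\tau$. Hence

$$\|z_j-z_i\|>\frac\tau2=\frac r{164\kappa}.$$

Let $p,q$ lie in the convex hull of the $z_i$. Then $f(u,p)\le0$ by convexity, and $f(u,q)\ge-10cr^2$ by Lemma 2.5(b). Therefore

$$f(p,q)\ge f(u,q)-f(u,p)-c\|u-p\|^2-c\|p-q\|^2\ge-15cr^2 .$$

Move $u$ to the origin, divide the norm by $r$, and divide $f$ by $\gamma r^2$. Proposition 2.7 applies with $B=15\kappa$ and $\theta=1/(164\kappa)$. So the stage has at most $n_0=n_0(\kappa)$ polytopes, each of dimension less than $n_0$.

By John's theorem [8], Lemma 2.2(c) is available with $d=\max\{1,\dim P\}$. Then $T=\lceil164^2\kappa^3d\rceil$ iterations suffice for Step 2. The whole stage thus takes at most

$$N(\kappa)=n_0\big(1+2\lceil164^2\kappa^3n_0\rceil\big)$$

convex programs.

We also have $\|u^{m+1}-u^m\|\le3\tau+\tau/2+r$. Hence, when $\varepsilon=0$, the sequence $(u^m)$ is Cauchy and has a limit $x^*\in C$.

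Let $p\in C$, and let $w_m$ be the solution on the segment $[u^m,p]$. By (2.1) and Lemma 2.5(c), $\|w_m-u^m\|\le41\kappa\tau_m$ and $f(p,w_m)\le0$. Lower semicontinuity gives $f(p,x^*)\le0$. By Lemma 2.2, $Sol(f,C)=\{x^*\}$.

Finally, use (2.1) with $P=C$. Lemma 2.5(c) gives the error estimate, and Lemma 2.5(a) gives the bound on $\tau_0$. ∎

**Remark 2.8.** For variational inequalities, known arguments give a polynomial bound. Let $X$ be finite-dimensional, let $F$ be $\gamma$-strongly monotone and $\kappa\gamma$-Lipschitz on $C$, and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. Then

$$f(x,y)=\langle F(x),y-x\rangle+\varphi(y)-\varphi(x)$$

is of class $(\gamma,\kappa)$. As in [2], differentiate $F$ at a suitable relative interior point of $C$. The formula $|v|^2=\langle DFv,v\rangle/\gamma$ shows that a Euclidean norm as in Lemma 2.2(c) exists with $d=\kappa$. Once such a norm is known to exist, one can be chosen from $X$, $C$ and $\kappa$ alone. Thus $2\lceil4\kappa^2\rceil$ convex programs halve the error.

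## 3. Hard Examples and Lower Bounds

A *query* at $x\in C$ returns the entire function $f(x,\cdot)$. An algorithm knows $X$, $C$ and the constants. It may use randomization and unlimited computation, and it outputs a point of $C$. Each convex program in Section 2 uses one query.

**Theorem 3.1.** *Let $\kappa\ge4^{14}$. There are a finite-dimensional normed space, a simplex $C$ in its unit ball with $0\in C$, a number $\gamma>0$, and a finite family of continuous bifunctions of class $(\gamma,\kappa)$ on $C$ such that:*

(a) *each member is strongly monotone, that is, $f(x,y)+f(y,x)\le-\gamma\|x-y\|^2$;*

(b) *each member is subdifferentiable in the second argument, and satisfies (1.3) also with $c_1=\kappa^2\gamma$ and $c_2=\gamma/2$;*

(c) *for every algorithm that makes fewer than $2^{\kappa^{1/14}/2-2}$ queries, there is a member on which the output is farther than $1/4$ from the solution with probability at least $1/2$.*

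By (b), the condition $c_2<\gamma$ of [1] does not restore a polynomial bound. Together with Remark 2.8, the theorem separates Ky Fan inequalities from variational inequalities.

### The space

Put $h=\lfloor\kappa^{1/14}/2\rfloor\ge2$, $\ell=h-1$ and $n=2^\ell$. Let $V$ be the rooted tree with levels $0,\dots,n$ in which every vertex that is not a leaf has $b$ children. The number $b$ is chosen at the end, and no estimate before that depends on it.

Write $v\prec w$ if $v$ is a proper ancestor of $w$. Let $1_v\in\mathbb R^V$ be the indicator of the path from the root to $v$, and let

$$C=\operatorname{conv}\big(\{0\}\cup\{1_v:v\in V\}\big).$$

This simplex has nonempty interior. For $x\in C$, each $x_v$ lies in $[0,1]$ and is at least the sum of the coordinates of the children of $v$.

For a chain $\Gamma=(v_1\prec\dots\prec v_r)$, with the convention $u_{v_i}=w_{v_i}=0$ for $i>r$, put

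$$e_\Gamma(u)=\sum_{i=1}^r(u_{v_{i+1}}-u_{v_i})^2,\qquad \omega_\Gamma(u,w)=\sum_{i=1}^r(u_{v_i}w_{v_{i+1}}-u_{v_{i+1}}w_{v_i}).$$

A family of chains is *separated* if their first vertices are pairwise incomparable. Define a norm on $\mathbb R^V$ by

$$\|u\|^2=\max\Big\{\sum_{\Gamma\in\mathcal F}e_\Gamma(u):\ \mathcal F\text{ separated}\Big\}.$$

Then $\|u\|\ge\max_v|u_v|$ and $\|1_v\|=1$. For every separated family $\mathcal F$,

$$\sum_{\Gamma\in\mathcal F}|\omega_\Gamma(u,w)|\le h\|u\|\|w\|. \tag{3.1}$$

To see this, write $d_iu=u_{v_{i+1}}-u_{v_i}$. Deleting the even-numbered vertices of $\Gamma$ subtracts from $\omega_\Gamma$ the quantity

$$\sum_{i\text{ odd}}(d_iu\;d_{i+1}w-d_{i+1}u\;d_iw),$$

whose modulus is at most $\sqrt{e_\Gamma(u)e_\Gamma(w)}$. Summed over the family, this is at most $\|u\|\|w\|$. The family stays separated. After $h$ rounds of deletion each chain is a single vertex, for which $\omega_\Gamma=0$.

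### A bounded operator with small circulation

For $0\le j\le\ell$, let $V_j$ be the set of vertices whose level is divisible by $2^j$. The *$j$-children* of $v\in V_j$ are its descendants $2^j$ levels lower. Define $G=\sum_{j=0}^\ell G_j$, where $G_j(x)$ vanishes outside $V_j$ and

$$G_j(x)_v=x_v-\max\{(x_w-1/n)_+: w\text{ is a $j$-child of }v\}\qquad(v\in V_j).$$

An empty maximum is $0$. With the standard pairing on $\mathbb R^V$, put

$$I(x,y)=\int_0^1\langle G(x+t(y-x)),y-x\rangle\,dt,\qquad \mu=\frac1{8h^4}.$$

**Lemma 3.2.** *For all $x,y,z\in C$,*

$$I(x,y)=-I(y,x)\le2h, \tag{3.2}$$

$$|I(x,y)+I(y,z)-I(x,z)|\le\tfrac12h^3\|x-y\|\|y-z\|, \tag{3.3}$$

$$\langle G(x),y-x\rangle\le I(x,y)-\tfrac\mu2\|x-y\|^2. \tag{3.4}$$

**Proof.** On $C$ we have $G_j\ge0$, and $G_j(x)_v\le x_v-x_w+1/n$ for each $j$-child $w$ of $v$. So the sum of $G_j(x)$ along any path from the root is at most $2$. Hence $0\le\langle G(x),y\rangle\le2h$ on $C\times C$, which gives (3.2).

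Now take $x\in C$ whose coordinates are distinct and different from $1/n$, and let $J$ be the Jacobian of $G$ at $x$. We shall prove

$$|\langle Ju,w\rangle-\langle Jw,u\rangle|\le h^3\|u\|\|w\|,\qquad\langle Ju,u\rangle\ge\mu\|u\|^2. \tag{3.5}$$

Since $G$ is Lipschitz and almost every $x\in C$ is of this kind, these bounds pass to mollifications of $G$ inside $C$. Stokes' theorem on a triangle then gives (3.3), and integration along a segment gives (3.4). Both extend to the boundary by continuity.

Let $s_j(v)$ be the $j$-child of $v$ with the largest coordinate, provided that this coordinate exceeds $1/n$. Otherwise put $s_j(v)=*$, with $u_*=0$. The Jacobian of $G_j$ is $(J_ju)_v=u_v-u_{s_j(v)}$. Note that

$$x_w\le x_v/2\quad\text{if } w \text{ is a $j$-child of } v \text{ and } s_j(v)\notin\{w,*\}. \tag{3.6}$$

Call $A\subset V$ *thin* if $x_v>1/n$ on $A$, and $x_w\le x_v/2$ whenever $v\prec w$ both lie in $A$. Sorting by $2^{-i}<x_v\le2^{1-i}$ splits a thin set into $\ell$ antichains.

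*The skew part.* We have $\langle J_ju,w\rangle-\langle J_jw,u\rangle=\sum_\Gamma\omega_\Gamma(u,w)$. Here $\Gamma$ runs over the maximal chains $v,s_j(v),s_j^2(v),\dots$ in $V_j$ with at least two vertices.

Their first vertices form a thin set. Indeed, their coordinates exceed $1/n$. If $v\prec v'$ are two of them, then (3.6) applies to $v'$ and its $j$-parent, so $x_{v'}\le x_v/2$. By (3.1), each $j$ contributes at most $\ell h\|u\|\|w\|$. This proves the first bound in (3.5).

*The symmetric part.* We have $2\langle Ju,u\rangle=Q:=\sum_jQ_j$, where

$$Q_j=\sum_{v\in V_j}(u_v-u_{s_j(v)})^2+\sum_{v\in V_j\setminus s_j(V_j)}u_v^2 .$$

From a vertex $v$, move to $s_j(v)$, where $j$ is the largest index with $v\in V_j$. Repeating this reaches $*$ in at most $h$ moves, because the index increases after each move between vertices that starts at a level strictly between $0$ and $n$. Thus $u_v$ is a sum of at most $h$ differences whose squares occur in $Q$. All of them belong to the subtree of $v$, so

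$$\sum_{v\in A}u_v^2\le hQ\quad\text{for every antichain } A. \tag{3.7}$$

Take a separated family $\mathcal F$, and fill in each chain to a path of consecutive vertices. A *$j$-edge* is a pair $(v,w)$ on one of these paths such that $v\in V_j$ and $w$ is a $j$-child of $v$. Every interval of levels splits into at most $2h$ dyadic intervals. Using also (3.7) for the last vertices of the chains, we get

$$\sum_{\Gamma\in\mathcal F}e_\Gamma(u)\le hQ+2h\sum_j\ \sum_{j\text{-edges}}(u_v-u_w)^2 .$$

If $w=s_j(v)$, the square occurs in $Q_j$. Otherwise bound it by $2u_v^2+2u_w^2$. Then $u_w^2$ occurs in the second sum of $Q_j$, and $u_v^2$ occurs in the first sum if $s_j(v)=*$. The remaining vertices $v$ form a thin set by (3.6), since comparable ones lie on the same path.

By (3.7), the sum over $j$-edges is therefore at most $2Q_j+2\ell hQ$. Hence

$$\|u\|^2\le(5h+4\ell h^3)Q\le4h^4Q ,$$

which is the second bound in (3.5). ∎

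### Proof of Theorem 3.1

*Part 1: the common bifunction.* Let $M=4h^{10}$ and

$$f_0(x,y)=\max_{p\in C}\big\{I(x,p)+\langle G(p),y-p\rangle-M\|p-x\|^2\big\}.$$

This function is continuous. In $y$ it is finite and convex on all of $\mathbb R^V$, hence subdifferentiable.

Use (3.4), (3.3) and the inequality $\frac12h^3st\le\frac M2s^2+\frac\mu4t^2$. They show that, for $x,y\in C$, the expression in braces is at most

$$I(x,y)-\tfrac M2\|p-x\|^2-\tfrac\mu4\|y-p\|^2. \tag{3.8}$$

Together with the choice $p=y$, this yields

$$I(x,y)-M\|x-y\|^2\le f_0(x,y)\le I(x,y)-\tfrac\mu8\|x-y\|^2. \tag{3.9}$$

So $f_0(x,x)=0$, $f_0\le2h$, and $f_0$ is strongly monotone with modulus $\mu/4$.

Let $s=\|x-y\|$ and $t=\|y-z\|$, and let $p$ attain the maximum in $f_0(x,z)$. By (3.8) and (3.9), $\|p-x\|\le\sqrt2(s+t)$. Using this $p$ in $f_0(y,z)$, and then (3.3), we get

$$\begin{aligned}f_0(x,z)-f_0(y,z)&\le I(x,p)-I(y,p)+M\big(\|p-y\|^2-\|p-x\|^2\big)\\&\le I(x,y)+\big(\tfrac12h^3+2M\big)s\|p-x\|+Ms^2 .\end{aligned}$$

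Since $\sqrt2(\frac12h^3+2M)\le3M$, inequality (3.9) gives

$$f_0(x,z)-f_0(x,y)-f_0(y,z)\le5Ms^2+3Mst. \tag{3.10}$$

*Part 2: the hidden path.* Let $\zeta=\mu/(128h)$. Choose $\sigma\in(0,1/4)$ and a smooth nondecreasing function $\chi$ such that $\chi=0$ on $[0,\sigma]$, $\chi=1$ on $[1/2,1]$, and $t\chi'(t)\le\zeta/n$. This is possible because $\int_0^{1/2}dt/t=\infty$.

For a path $\pi=(\pi_0,\dots,\pi_n)$ from the root to a leaf, write $a_i=x_{\pi_i}$ and $a_{-1}=1$. Define

$$\langle H_\pi(x),w\rangle=\sum_{i=0}^n\chi(a_{i-1})(a_i-a_{i-1})\,w_{\pi_i}, \tag{3.11}$$

$$f_\pi(x,y)=f_0(x,y)+16h\langle H_\pi(x),y-x\rangle .$$

On $C$ the numbers $a_i$ are nonnegative and nonincreasing. In $\langle DH_\pi(x)u,w\rangle$, the terms containing $\chi'$ therefore total at most $\zeta\|u\|\|w\|$ in modulus. The other terms form a convex combination of the forms

$$B_k(u,w)=\sum_{i=0}^k(u_i-u_{i-1})w_i\qquad(0\le k\le n),$$

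where $u_i=u_{\pi_i}$, $w_i=w_{\pi_i}$ and $u_{-1}=0$. With $\Gamma=(\pi_0,\dots,\pi_k)$,

$$2B_k(u,w)=u_0w_0+\sum_{i=1}^k(u_i-u_{i-1})(w_i-w_{i-1})+u_kw_k-\omega_\Gamma(u,w).$$

Hence $B_k(u,u)\ge0$, and (3.1) gives $|B_k(u,w)|\le h\|u\|\|w\|$.

It follows that $f_\pi$ is strongly monotone with modulus

$$\gamma=\frac\mu4-16h\zeta=\frac1{64h^4}.$$

Since $16h(h+\zeta)\le M$, inequality (3.10) gives

$$f_\pi(x,z)-f_\pi(x,y)-f_\pi(y,z)\le5Ms^2+4Mst .$$

The right side is at most $7M(s^2+t^2)$, and $7M/\gamma=1792h^{14}\le\kappa$. So $f_\pi$ is of class $(\gamma,\kappa)$. The right side is also at most $(5M+8M^2/\gamma)s^2+\frac\gamma2t^2$. This proves (a) and (b).

*Part 3: location of the solution.* All terms of

$$\langle H_\pi(x),1_{\pi_n}-x\rangle=\sum_{i=0}^n\chi(a_{i-1})(a_i-a_{i-1})(1-a_i)$$

are nonpositive. Let $k$ be the first index with $a_k<1/2$, or $k=n$ if there is none. Keeping only the terms with $i\le k$, for which $\chi(a_{i-1})=1$, we obtain

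$$\langle H_\pi(x),1_{\pi_n}-x\rangle\le-\tfrac12(1-a_k)^2. \tag{3.12}$$

If $a_n<1/2$, then $f_\pi(x,1_{\pi_n})<2h-16h/8=0$. So the solution satisfies $x^*_{\pi_n}\ge1/2$.

*Part 4: queries.* Take $b\ge2n/\sigma$ and choose $\pi$ uniformly at random. Fix the algorithm's random seed. Since $n\ge2^{\kappa^{1/14}/2-2}$, we may suppose that it makes queries $x^1,\dots,x^{n-1}$ and outputs $x^n$.

Consider a simulated run in which the $k$th answer uses only the terms $i\le k$ of (3.11). In this run, $x^k$ depends only on $\pi_0,\dots,\pi_{k-1}$. At most $1/\sigma$ children of $\pi_{k-1}$ have a coordinate of $x^k$ larger than $\sigma$. Hence, with probability at least $1-n/(b\sigma)\ge1/2$,

$$x^k_{\pi_k}\le\sigma\qquad(1\le k\le n).$$

On this event all omitted terms vanish, so the simulated run is the true run. Moreover

$$\|x^n-x^*\|\ge x^*_{\pi_n}-x^n_{\pi_n}>1/4 .$$

Averaging over the seed and then fixing a suitable $\pi$ proves (c). ∎

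The proof in [1] uses pseudomonotonicity only through the inequality $f(x,x^*)\le-\gamma\|x-x^*\|^2$. Our last example shows that this weaker hypothesis cannot replace (ii) in Theorem 2.4.

**Example 3.3.** For any $h\ge2$, keep $C$ and $H_\pi$, but use the norm $\|\sum_v\alpha_v1_v\|=\sum_v|\alpha_v|$. Let $f(x,y)=\langle H_\pi(x),y-x\rangle$.

In this norm, $\max_i|u_i|\le\|u\|$ and $\sum_i|u_i-u_{i-1}|\le2\|u\|$. So $H_\pi$ is $3$-Lipschitz on $C$. The point $x^*=1_{\pi_n}$ is a zero of $H_\pi$, and $\|x-x^*\|\le2(1-a_n)$ for $x\in C$. Inequality (3.12) gives

$$f(x,x^*)\le-\tfrac18(1-a_n)^2\le-\tfrac1{32}\|x-x^*\|^2 .$$

All these constants are absolute. Yet Part 4 above applies unchanged, and $n=2^{h-1}$ is arbitrarily large. So under the weaker hypothesis no bound on the number of queries holds for all norms.
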